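# Critical Sampling Rates for Oracle-Efficient Mean Estimation of Longitudinal Images over Domains with Cusps

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator of a mean image is oracle efficient if it is uniformly within $o_p(n^{-1/2})$ of the average of $n$ fully observed images. We determine how fast $n$ may grow with the number $N$ of pixels, for every planar domain with piecewise analytic boundary and every orientation of the pixel grid. The mean has $s$ bounded derivatives, the images follow a short-memory functional moving average with Lipschitz components, and the errors are sub-Gaussian. The grid has a uniformly random offset shared by all images. There is a critical exponent $\theta^*$. A piecewise least squares estimator is oracle efficient when $n\le N^\theta$ with $\theta<\theta^*$, and no estimator is when $n\ge N^\theta$ with $\theta>\theta^*$. On polygons $\theta^*=s$. In general, $\theta^*$ is an explicit function of the order and bending of the cusps and of two irrationality exponents of their directions. It can be arbitrarily small, can jump under arbitrarily small rotations of the grid, and can differ between a cusp and its mirror image. The main tool is a flatness theorem for thin curved strips.

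*Key words and phrases:* Cusp, Diophantine approximation, Imaging data, Lattice width, Lower bound, Oracle efficiency.

## 1. Introduction

Remote sensing instruments record the same region many times on one grid of pixels. The number of images grows while the resolution stays fixed, and the region, such as a sea with inlets and islands, is rarely a rectangle. It is therefore natural to ask how many images can be averaged before the grid limits inference on the mean.

We use the model of Hu and Li (2024). Images $\eta_t=m+\xi_t$ on a domain $\Omega\subset\mathbb R^2$ are observed at a set $X$ of about $N$ pixels:
$$
Y_t(x)=m(x)+\xi_t(x)+\sigma(x)\varepsilon_{t,x},\qquad x\in X,\quad t=1,\dots,n. \tag{1.1}
$$
The mean $m$ has $s=d+1$ bounded derivatives. Hu and Li show that a bivariate spline estimator is uniformly within $o_p(n^{-1/2})$ of the oracle $\overline m=n^{-1}\sum_t\eta_t$, which yields a simultaneous confidence corridor (SCC). This extends work of Wang et al. (2020) on independent images. Their domain is triangulated, hence polygonal, and their conditions require $n=O(N^\theta)$ with $\theta<1$. We ask how far the exponent and the class of domains can be extended.

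Sharp answers are known for simple domains. Cai and Yuan (2011) found the phase transition on an interval under $L^2$ loss. Berger, Hermann and Holzmann (2023) found the sup-norm minimax rate for independent images on a cube, which gives the critical exponent $s$ for a square. Minimax results for domains with cusps have been obtained in pointwise density estimation by Bertin, Klutchnikoff and Ouimet (2023); see also Bertin and Klutchnikoff (2026). There the sample points are independent, so the orientation of the domain plays no role.

On a grid the orientation matters. Suppose that at distance $u$ from its tip a cusp has width of order $u^\kappa$ and deviates from its axis by order $u^\gamma$. Let $\mu$ be the irrationality exponent of the axis relative to the grid. Let $\mu_+$ be its one-sided version, taken on the side towards which the cusp bends. For a piecewise analytic domain and a randomly offset grid, under the assumptions of Section 3.1, we prove that the critical exponent is $\theta^*=s/\chi$, where
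$$
\chi=\max_{\text{cusps}}\ \max\left\{\frac{\kappa+1}{2},\ \ \gamma-\frac{\gamma-1}{\mu},\ \ \frac{2}{\kappa-\gamma+2}\left(\kappa-\frac{\gamma-1}{\mu_+}\right)\right\}, \tag{1.2}
$$
and $\chi=1$ if there is no cusp. Counting pixels by area predicts only the first term, but each of the three can be strictly the largest. Above $\theta^*$, every estimator fails at some fixed mean function, even without measurement error.

The proof draws on classical ideas. Khinchine's flatness theorem says that a convex body of large lattice width contains lattice points; see Kannan and Lovász (1988). For straight tubes, the link with Diophantine approximation is familiar from linear flows on the torus (Bourgain, Golse and Wennberg, 1998). A bent cusp, however, is far from convex. For it we use Parseval's identity over random translations, an idea of Kendall (1948) applied to thin annuli by Cheng, Lebowitz and Major (1994) and Colzani, Gariboldi and Gigante (2018). We need a failure probability that is uniform over lattices and summable along the cusp. We obtain it by treating one line of the dual lattice deterministically.

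Section 2 describes the domains and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and Estimation Method

### 2.1 Domains and grids

Let $\Omega$ be bounded, open and connected. A *cusp* is a subset of $\Omega$ which, in orthonormal coordinates $(u,v)$ centred at its tip, has the form
$$
H=\{0<u<u_0,\ g(u)<v<g(u)+b(u)\}.
$$
Here both bounding arcs lie in $\partial\Omega$, the functions $g$ and $b>0$ are convergent power series in $u^{1/p}$ for an integer $p\ge1$, and both are $o(u)$ at zero. Define $1<\gamma\le\kappa$ by
$$
b(u)\asymp u^\kappa,\qquad |g(u)|+b(u)\asymp u^\gamma .
$$
The cusp is *straight* if $\gamma=\kappa$ and *bent* otherwise. For a bent cusp we orient the $v$-axis so that $g>0$ near zero.

We call $\Omega$ *admissible* if it has finitely many cusps and, however short these are cut, every remaining point is the vertex of a cone in $\Omega$ of fixed size. The size may depend on the cut. Every domain bounded by finitely many arcs with analytic parametrizations on closed intervals is admissible. Indeed, sectors of positive angle satisfy the cone condition, and sectors of zero angle are cusps by Puiseux expansion.

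The pixels are
$$
X=\Omega\cap h(\mathbb Z^2+z),\qquad h=1/M,\quad M\in\mathbb N,\quad z\in[0,1)^2,
$$
and we put $N=|\Omega|h^{-2}$. The orientation of $\Omega$ relative to the grid is arbitrary and fixed.

For $\mathbf q\in\mathbb Z^2\setminus\{0\}$, let $\beta(\mathbf q)$ be its slope in the coordinates $(u,v)$ of a cusp. Set
$$
\begin{aligned}
\mu&=\sup\{\nu:\ |\beta(\mathbf q)|\le|\mathbf q|^{-\nu}\text{ for infinitely many }\mathbf q\},\\
\mu_+&=\sup\{\nu:\ 0<\beta(\mathbf q)\le|\mathbf q|^{-\nu}\text{ for infinitely many }\mathbf q\}.
\end{aligned}
$$
If the axis has irrational slope relative to the grid, then $\mu$ is the irrationality exponent of that slope and $2\le\mu_+\le\mu\le\infty$. For almost every direction $\mu=\mu_+=2$. For a rational direction $\mu=\infty$ and $\mu_+=1$. We read $1/\infty$ as $0$.

### 2.2 A piecewise least squares estimator

Write $H(u,r)$ for the slice of $H$ whose first coordinate lies in $(u-r,u]$. The *intrinsic distance* between two points is the infimum of the lengths of paths in $\Omega$ joining them. Given a bandwidth $r$, we use two kinds of cells.

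* *Cusp cells* are the slices $H(jr,r)$ with $1\le j\le\lceil r^{1/\kappa-1}\rceil$. They are rectangles in the coordinates $\rho=u^{1/p}$ and $\tau=\{v-g(u)\}/b(u)$.
* *Square cells* are the squares of the mesh $c_0r\mathbb Z^2$ that lie in $\Omega$, with Cartesian coordinates. Here $c_0>0$ is a small constant depending on $\Omega$.

Take $p$ common to all cusps, and put $D=ps$ and $K=8D^2$. Split each cell $T$, in its own coordinates, into $K^2$ congruent rectangular *blocks* $S$. Let $N_S$ be the number of pixels in $S$. Among polynomials $P$ of degree at most $D$ in each coordinate of $T$, minimize
$$
\sum_{S\subset T}N_S^{-1}\sum_{x\in S\cap X}\{Y_t(x)-P(x)\}^2 .
$$
If a block of $T$ is empty, take $P=0$.

At a point of a cusp cell, let $\widehat\eta_t$ be the fit on that cell. At any other point, use the fit on an intrinsically nearest square cell. The estimator is
$$
\widehat m_r=n^{-1}\sum_{t=1}^n\widehat\eta_t .
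$$

## 3. Main Results

### 3.1 Technical assumptions

Let $\|f\|_\infty$ be the supremum norm on $\Omega$, and let $\|f\|_{s,\infty}$ be the largest supremum norm of the partial derivatives of order at most $s$. Limits are taken as $M\to\infty$, with $n=n(M)$.

**(A1)** The domain $\Omega$ is admissible and known. The offset $z$ is uniform on $[0,1)^2$, observed, common to all images, and independent of the fields and errors.

**(A2)** The mean lies in $\mathcal W=\{m\in W^{s,\infty}(\Omega):\|m\|_{s,\infty}\le L\}$, where $s\ge1$ is an integer and $L>0$. The joint law of the fields and errors does not depend on $m$.

**(A3)** The fields are $\xi_t=\sum_k\xi_{tk}\phi_k$ with $\xi_{tk}=\sum_{j\ge0}a_{jk}\zeta_{t-j,k}$. The $\zeta_{tk}$ are uncorrelated with mean zero and variance one, $\sup_k\sum_j|a_{jk}|<\infty$, and $\sum_k\|\phi_k\|_{1,\infty}<\infty$.

**(A4)** The errors are independent, centred and uniformly sub-Gaussian, and $\sigma$ is bounded.

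Assumption (A3) is the moving average model of Hu and Li (2024) with less smoothness of the components. Assumption (A4) is stronger than their moment condition. The lower bounds use neither (A3) nor (A4).

We call $\widehat m$ *oracle efficient* if $\sqrt n\|\widehat m-\overline m\|_\infty\to0$ in probability, uniformly over $m\in\mathcal W$.

### 3.2 Bounds in terms of area and lattice width

Let $B(x,r)$ be the connected component of $\{y\in\Omega:|y-x|<r\}$ containing $x$. The *lattice width* of a set $E$ is
$$
\operatorname{lw}(E)=\inf_{k\in\mathbb Z^2\setminus\{0\}}\ \sup_{x,y\in E}k\cdot(x-y).
$$
Define the nondecreasing functions
$$
A(r)=\inf_{x\in\Omega}|B(x,r)|,\qquad W(r)=\inf_{x\in\Omega}\operatorname{lw}B(x,r),\qquad \lambda(r)=\min\{A(r)^{1/2},W(r)\}.
$$

**Theorem 1.** *Under (A1) and (A2), there is $c_s>0$ such that for every $r\in(0,1]$ and every estimator $\widehat m$,*
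$$
\sup_{m\in\mathcal W}\mathbb P_m\{\|\widehat m-\overline m\|_\infty\ge c_sLr^s\}\ge\frac12\left\{1-\frac{\lambda(r)}h\right\}.
$$

The next theorem shows that small area and small lattice width are the only obstructions caused by cusps.

**Theorem 2.** *Under (A1)–(A4), there are constants $r_0,C_0,C$ with the following property. If $r\le r_0$ and $W(r/2)\ge C_0h$, then outside a set of offsets of probability at most $Ch^2/A(r)$,*
$$
\sup_{m\in\mathcal W}\mathbb E_m\big(\|\widehat m_r-\overline m\|_\infty\,\big|\,z\big)\le Cr^s+\frac C{\sqrt n}\left\{r+\frac h{\sqrt{A(r)}}+\frac{h\sqrt{\log(1/r)}}r\right\}.
$$
*If every cusp is straight, the bound holds for every offset.*

Together these theorems give a necessary and a sufficient condition that differ only by a constant factor in the number of pixels.

**Corollary 1.** *Assume (A1)–(A4), that $\Omega$ has a cusp, and that $n\to\infty$. Let*
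$$
\Theta=\inf_{\epsilon>0}\ \liminf_{M\to\infty}\ h^{-1}\lambda\big(\epsilon n^{-1/(2s)}\big).
$$
*An oracle efficient estimator exists if $\Theta>C_0$, and none exists if $\Theta<1$.*

### 3.3 The critical exponent

**Theorem 3.** *For every admissible domain, with $\chi$ as in (1.2),*
$$
\limsup_{r\to0}\frac{\log\lambda(r)}{\log r}=\chi .
$$

**Theorem 4.** *Assume (A1)–(A4), and let $\theta^*=s/\chi$.*

*(i) Let $0<\theta<\theta^*$, and take $r=h^{1/\chi'}$ with $\chi<\chi'<s/\theta$. For any sequence $n$, uniformly over $m\in\mathcal W$,*
$$
\|\widehat m_r-\overline m\|_\infty=o_p(N^{-\theta/2}+n^{-1/2}).
$$
*In particular, $\widehat m_r$ is oracle efficient if $n=O(N^\theta)$. If every cusp is straight, this also holds for every deterministic sequence of offsets.*

*(ii) Let $\theta>\theta^*$ and $n\ge N^\theta$. For every sequence of estimators $\widehat m$, there are a fixed $m\in\mathcal W$ and a subsequence of resolutions along which*
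$$
\sqrt n\,\min\{\|\widehat m-\overline m\|_\infty,\ \|\widehat m-m\|_\infty\}\to\infty\quad\text{in probability}.
$$

For the consequences for SCCs, let $G_\varphi$ denote the long-run covariance function of the fields.

**Corollary 2.** *Assume (A1)–(A4).*

*(i) Suppose that $n\to\infty$ and $n=O(N^\theta)$ with $\theta<\theta^*$. Suppose also that $\inf_xG_\varphi(x,x)>0$ and that $\sup_x\sqrt n|\overline m(x)-m(x)|G_\varphi(x,x)^{-1/2}$ converges to a continuous law with $(1-\alpha)$-quantile $Q_{1-\alpha}$. Then, with $r$ as in Theorem 4(i), the corridor*
$$
\widehat m_r(x)\pm n^{-1/2}G_\varphi(x,x)^{1/2}Q_{1-\alpha},\qquad x\in\Omega,
$$
*has coverage tending to $1-\alpha$, uniformly over $\mathcal W$.*

*(ii) If $n\ge N^\theta$ with $\theta>\theta^*$, then every sequence of corridors of maximal width $O_p(n^{-1/2})$ has coverage tending to zero along a subsequence, at some fixed $m\in\mathcal W$.*

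**Remark 1.** The three terms of (1.2) describe three ways in which the grid misses part of a cusp. In the first, the tip has less than one pixel of area. In the second, the tip fits between two adjacent parallel lines of pixels. In the third, a bent cusp turns through a rational direction shortly after its tip and fits between two such lines there. Only directions on the side of the bend are reached, which explains the appearance of $\mu_+$.

**Remark 2.** Extending Theorem 4(i) to all offsets for bent cusps would have strong arithmetic consequences. Take the cusp $\{u^2<v<u^2+u^\kappa\}$ with $\kappa\ge3$, tip at the origin and axis along the rows, so that $\chi=(\kappa+1)/2$. By the argument for Theorem 1, the extension would force $H(r,r)$ to contain a pixel for every offset, when $r=h^{1/\chi'}$, $\chi'>\chi$ and $M$ is large.

For $M$ prime and $z=(0,l/M)$, the pixel with indices $(i,j)$ satisfies $M^2(v-u^2)=jM+l-i^2$. The gaps between quadratic residues modulo $M$ would therefore be $O(M^{2/(\kappa+1)+\epsilon})$ for every $\epsilon>0$. For $\kappa>7$ this is stronger than the bound $O(M^{1/4}\log M)$ of Burgess (1963).

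## 4. Examples

The table gives $\theta^*$ for several geometries.

| Geometry | Almost every direction | Rational direction |
|---|---|---|
| Polygon, holes allowed | $s$ | $s$ |
| Sea around two touching circular islands | $2s/3$ | $s/2$ |
| Cusp $\lvert v\rvert<u^\kappa$ | $2s/(\kappa+1)$ | $s/\kappa$ |
| Cusp $\lvert v-u^2\rvert<u^{5/2}$ | $4s/7$ | $s/2$ |

On polygons, under (A2)–(A4), oracle efficiency thus extends from the range $\theta<1$ of Hu and Li (2024) to $\theta<d+1$, and it is impossible for $\theta>d+1$. By the third row, no positive exponent is valid for all admissible domains.

For the touching islands, $\kappa=\gamma=2$ and $\theta^*=s/(2-1/\mu)$. Every value in $[2,\infty]$ is the irrationality exponent of a dense set of slopes. Hence $\theta^*$ takes every value in $[s/2,2s/3]$ on every interval of orientations.

For the last cusp, consider an axis whose slope has convergent denominators $q_j$, with $(j+1)$-st partial quotient equal to $q_j^2$ for even $j$ and to $1$ for odd $j$. The even convergents have error of order $q_j^{-4}$. The odd convergents lie on the other side and have error of order $q_j^{-2}$. By Legendre's criterion, no other fraction improves on exponent two. Thus $\mu=4$, while $\mu_+$ is $4$ or $2$ according to the direction of the bend. The cusp and its mirror image in the axis have critical exponents $5s/9$ and $4s/7$.

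## 5. Concluding Remarks

On a piecewise analytic domain with a randomly offset grid, the critical exponent for oracle efficiency is determined by the areas and lattice widths of small neighbourhoods. Both can be computed, at the level of exponents, from the cusps.

Our estimator uses the boundary parametrization and is discontinuous across cells. We have not studied its finite-sample behaviour or the estimation of $G_\varphi$. Hu and Li also consider pixel locations that vary over time. Then some images can see a tip that others miss, and we leave the critical exponent for that design open.

## Appendix: Proofs

Constants $c,C>0$ depend only on $\Omega$, $s$, $L$ and the constants in (A3) and (A4), unless stated otherwise. The bandwidth $r$ is small.

Shorten each cusp so that $|g'|+|b'|\le1/2$ on $(0,u_0]$ and, if it is bent,
$$
g'(u)\asymp u^{\gamma-1},\qquad (g+\tau b)''(u)\asymp u^{\gamma-2}\quad\text{uniformly in }\tau\in[0,1]. \tag{A.1}
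$$
For every cusp, termwise differentiation gives
$$
|g^{(i)}(u)|\le Cu^{\gamma-i},\qquad |b^{(i)}(u)|\le Cu^{\kappa-i},\qquad 0\le i\le3. \tag{A.2}
$$
Let $\kappa_*$ be the largest $\kappa$, with $\kappa_*=1$ if there is no cusp. Put
$$
W_H(r)=\inf_{r\le u\le u_0/2}\operatorname{lw}H(u,r).
$$

### A.1 Local geometry

**Lemma 1.**

*(i) Every cusp cell has intrinsic diameter at most $Cr$. Every point outside the cusp cells is within intrinsic distance $Cr$ of a disc of radius $cr$ contained in $\Omega$.*

*(ii) Every slice $H(u,r)$ with $r\le u\le u_0/2$ contains a set $B(x,r/2)$.*

*(iii) We have $A(r)\asymp r^{1+\kappa_*}$ and $W(r/2)\le\min\{r,\min_HW_H(r)\}\le CW(Cr)$.*

*Proof.* (i) On a cusp cell, $u\le2r^{1/\kappa}$ and so $b(u)\le Cr$. Join two of its points by two vertical segments and an arc of the curve $\tau=1/2$.

If a point of $H$ has $r^{1/\kappa}<u\le u_0/2$, then $b(u)\ge cr$. A vertical move of length $O(r)$ reaches a point at vertical distance at least $cr/2$ from both sides. The sides have slope at most $1/2$, so this point is the centre of the required disc. All other points are covered by the cone condition.

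(ii) Take $x\in H$ with first coordinate $u-r/2$. The connected set $B(x,r/2)$ has first coordinates in $(u-r,u)$ and meets neither bounding arc. It therefore lies between them.

(iii) The upper bounds on $A$ and $W$ follow from (ii) and from comparison with Euclidean discs. By (i), each $B(x,Cr)$ contains a disc of radius $cr$ or a cusp cell. A cusp cell has area at least $cr^{1+\kappa}$ and lattice width at least $W_H(r)$. This gives the lower bounds. ∎

We choose $c_0$ in Section 2.2 so that each disc in (i) contains a square cell.

### A.2 A flatness theorem for curved strips

**Lemma 2.** *Let $C_1\ge1$, let $\Gamma\in C^3[0,1]$ satisfy $|\Gamma'|,|\Gamma''|,|\Gamma'''|\le C_1$, and let $0<\delta\le1$. Put*
$$
E=\{(x,y):0<x<1,\ |y-\Gamma(x)|<\delta\}.
$$
*There are $R_0,c,C$, depending only on $C_1$, such that the following holds for every lattice $\mathcal L$ of covolume $V$ whose dual $\mathcal L^*$ has no nonzero vector shorter than $R_0$.*

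*(a) If $\delta\ge1/C_1$, every translate of $\mathcal L$ has at least $c\delta/V$ points in $E$.*

*(b) If $\Gamma''\ge1/C_1$, a uniformly random translate has at least $c\delta/V$ points in $E$, except with probability at most $CV/\delta$.*

*Proof.* Let $F$ be a continuous probability density supported in $E$, with $F\le C/\delta$. The periodic function
$$
\Sigma(z)=V\sum_{l\in\mathcal L}F(z+l)
$$
has Fourier coefficients $\widehat F(\omega)$, $\omega\in\mathcal L^*$, with $\widehat F(0)=1$. Whenever $\Sigma(z)\ge1/2$, the translate $\mathcal L+z$ has at least $c\delta/V$ points in $E$.

(a) The set $E$ contains a disc of fixed radius. Let $F$ be a translate of a fixed smooth density, supported on that disc. Since $\mathcal L^*$ is $R_0$-separated,
$$
\sum_{\omega\ne0}|\widehat F(\omega)|\le C\sum_{\omega\ne0}|\omega|^{-3}\le CR_0^{-3}.
$$
For large $R_0$ this gives $\Sigma\ge1/2$ everywhere.

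(b) Let $\omega^*$ be a shortest nonzero vector of $\mathcal L^*$, and let $(e_1,e_2)=\omega^*/|\omega^*|$. We first find an interval on which $\omega^*$ is far from normal to the curve.

If $|e_2|\le1/(4C_1)$, then $|e_1+e_2\Gamma'|\ge1/2$ on $[0,1]$. Otherwise $e_1+e_2\Gamma'$ is monotone, with derivative at least $1/(4C_1^2)$ in absolute value. In either case,
$$
|e_1+e_2\Gamma'|\ge1/(24C_1^2)\quad\text{on }I,\qquad\text{where }I=[0,1/3]\text{ or }I=[2/3,1].
$$
Take fixed smooth densities $\psi_1$ and $\psi_2$, supported inside $I$ and $(-1,1)$ respectively. Set $F(x,y)=\psi_1(x)\delta^{-1}\psi_2(\{y-\Gamma(x)\}/\delta)$. Then
$$
\widehat F(\omega)=\widehat\psi_2(\delta\omega_2)J(\omega),\qquad J(\omega)=\int\psi_1(x)e^{-2\pi i\{\omega_1x+\omega_2\Gamma(x)\}}\,dx .
$$

If $\omega$ is parallel to $\omega^*$, or if $|\omega_2|\le|\omega|/(4C_1)$, the phase has derivative at least $c|\omega|$ in absolute value on $I$. Two integrations by parts then give $|J(\omega)|\le C|\omega|^{-2}$.

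For the remaining $\omega$, the second derivative of the phase is at least $c|\omega|$ in absolute value. Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds such an integral by $C|\omega|^{-1/2}(\|\psi_1\|_\infty+\int|\psi_1'|)$. For these $\omega$ we also have $|\widehat\psi_2(\delta\omega_2)|\le C(1+\delta|\omega|)^{-1}$. Hence in all cases
$$
|\widehat F(\omega)|^2\le C|\omega|^{-1}(1+\delta|\omega|)^{-2},\qquad|\omega|\ge1. \tag{A.3}
$$

Write $\Sigma=1+\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the nonzero frequencies in $\mathbb Z\omega^*$. For every $z$,
$$
|\Sigma_1(z)|\le C\sum_{j\ge1}(jR_0)^{-2}\le1/4
$$
when $R_0$ is large.

The other frequencies lie on lines parallel to $\omega^*$, whose distances from the origin are nonzero multiples of $1/(V|\omega^*|)$. At most $2RV|\omega^*|$ of these lines meet the disc of radius $R$ about the origin. If $R\ge|\omega^*|$, each carries at most $3R/|\omega^*|$ lattice points of the disc. If $R<|\omega^*|$, the disc has no nonzero lattice point. The disc thus contains at most $6VR^2$ frequencies of $\Sigma_2$. Parseval's identity and (A.3) give
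$$
\mathbb E\Sigma_2^2\le CV\sum_{i\ge0}2^i(1+\delta2^i)^{-2}\le CV/\delta .
$$
By Chebyshev's inequality, $|\Sigma_2|\le1/4$ except with probability at most $CV/\delta$. ∎

### A.3 Pixels in a slice

**Lemma 3.** *Let $r\le u\le u_0/2$ and $\Delta=\max(u^\kappa,r^2u^{\gamma-2})$.*

*(i) If $k$ has components $(k_u,k_v)$ in the frame of the cusp, then*
$$
\sup_{x,y\in H(u,r)}k\cdot(x-y)\asymp r|k_u+k_vg'(u)|+\Delta|k_v| .
$$

*(ii) Fix $\epsilon\in(0,1]$. Let $S\subset H(u,r)$ be obtained by restricting the first coordinate to an interval of length at least $\epsilon r$, and $\tau$ to an interval of length at least $\epsilon$. If $\operatorname{lw}H(u,r)\ge C_0h$, then $S$ contains at least $cru^\kappa/h^2$ pixels, except with probability at most $Ch^2/(ru^\kappa)$. For a straight cusp there is no exceptional offset. Here $C_0,c,C$ may depend on $\epsilon$.*

*Proof.* Consider the affine map
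$$
\mathcal A(u',v)=\left(\frac{u'-u}r,\ \frac{v-g(u)-g'(u)(u'-u)}\Delta\right).
$$
On the slice, $|g(u')-g(u)-g'(u)(u'-u)|\le Cr^2u^{\gamma-2}$. This follows from Taylor's formula when $u\ge2r$, and from bounding each term by $Cr^\gamma$ when $u<2r$. Since also $b(u')\le Cu^\kappa$, the set $\mathcal AH(u,r)$ has bounded diameter.

Let $\tau_0$ be the midpoint of the $\tau$-interval of $S$. Let $I'$ be the rightmost subinterval of length $\epsilon r/2$ of its first-coordinate interval. On $I'$ we have $\epsilon u/2\le u'\le u$. Hence $S$ contains the strip over $I'$ with centre curve $g+\tau_0b$ and half-width $c_1u^\kappa$, for some constant $c_1\le1$.

Apply $\mathcal A$, and then rescale the first coordinate by the bounded factor that sends $I'$ to $[0,1]$. The strip becomes a set $E$ as in Lemma 2, with $\delta=c_1u^\kappa/\Delta$. By (A.2),
$$
|\Gamma'|\le C\,\frac{r^2u^{\gamma-2}+ru^{\kappa-1}}\Delta\le C,\qquad|\Gamma^{(i)}|\le C\,\frac{r^iu^{\gamma-i}}\Delta\le C\quad(i=2,3).
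$$
If $\Delta=u^\kappa$, which always holds for a straight cusp, we are in case (a) of Lemma 2. Otherwise the cusp is bent and $\Delta=r^2u^{\gamma-2}$. Then (A.1) gives $\Gamma''\ge c$, and we are in case (b).

In both cases the convex hull of $E$ contains a disc of fixed radius. In case (b), use the triangle formed by the points of the graph of $\Gamma$ above $0$, $1/2$ and $1$. Taking $\epsilon=1$, we conclude that $\mathcal AH(u,r)$ has width of order one in every direction. In the coordinates given by $\mathcal A$, the function $x\mapsto k\cdot x$ has gradient
$$
\big(r\{k_u+k_vg'(u)\},\ \Delta k_v\big). \tag{A.4}
$$
This proves (i).

The map $\mathcal A$ sends the grid to a uniformly random translate of a lattice of covolume $h^2/(r\Delta)$. Its dual consists of the vectors (A.4) divided by $h$, for $k\in\mathbb Z^2$. By (i), every nonzero dual vector has length at least $c\operatorname{lw}H(u,r)/h$. The rescaling changes these quantities by bounded factors. Thus Lemma 2 applies for large $C_0$, with $\delta/V\asymp ru^\kappa/h^2$. This proves (ii). ∎

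### A.4 Proof of Theorem 1

Fix $x\in\Omega$ and let $B=B(x,r)$. The expected number of pixels in $B$ is $|B|/h^2$. For a nonzero integer vector $k$, every pixel $y$ satisfies $k\cdot y\in h(\mathbb Z+k\cdot z)$, and $k\cdot z$ is uniform modulo one. Since probabilities are at most one, these facts give
$$
\mathbb P(B\cap X\ne\emptyset)\le h^{-1}\min\{|B|^{1/2},\operatorname{lw}(B)\}. \tag{A.5}
$$

Let $\psi$ be smooth and compactly supported in the open unit disc, with $\psi(0)=1$. The function
$$
f_{x,r}(y)=c_sLr^s\,\psi\{(y-x)/r\}\,1_B(y)
$$
is smooth on $\Omega$, because $B$ is a component of the intersection of $\Omega$ with the disc. It lies in $\mathcal W$ if $c_s$ is small.

Use the same offset, fields and errors under $m=f_{x,r}$ and $m=-f_{x,r}$. When $B\cap X=\emptyset$, the data coincide, while the two values of $\overline m(x)$ differ by $2c_sLr^s$. One of the two errors is then at least $c_sLr^s$. Add the two probabilities, apply (A.5), and optimize over $x$. ∎

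### A.5 Proofs of Theorem 2 and Corollary 1

*Step 1: pixel counts.* By Lemma 1(ii), every cusp cell has lattice width at least $W(r/2)\ge C_0h$. Its blocks satisfy the hypothesis of Lemma 3(ii) with $\epsilon=K^{-p}/2$. For $j=1$ this follows from $u=\rho^p$. For $j\ge2$ it follows because $du/d\rho$ varies by a factor of at most two on the cell.

Hence every block $S$ of $H(jr,r)$, for all $j$ and all cusps, satisfies
$$
N_S\ge cj^\kappa r^{1+\kappa}/h^2, \tag{A.6}
$$
outside a set of offsets of probability at most
$$
C\sum_H\sum_{j\ge1}\frac{h^2}{j^\kappa r^{1+\kappa}}\le\frac{Ch^2}{A(r)}.
$$
The series converges because $\kappa>1$. Straight cusps contribute no exceptional offsets.

Since $r\ge W(r/2)\ge C_0h$, every block of a square cell has $N_S\ge cr^2/h^2$ when $C_0$ is large. Fix an offset for which all these bounds hold.

*Step 2: stability.* On a cell $T$, let
$$
\langle f_1,f_2\rangle_T=\sum_{S\subset T}N_S^{-1}\sum_{x\in S\cap X}f_1(x)f_2(x),
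$$
with seminorm $\|\cdot\|_T$, and let $\Pi_T$ be the least squares projection. Let $T^+$ consist of $T$ and all points at which its fit is used.

Rescale the coordinate rectangle of $T$ to $[0,1]^2$. Markov's inequality bounds each first partial derivative of a fitting polynomial $P$ by $2D^2\sup_T|P|$. Since $K=8D^2$, we have $|P|\ge\frac12\sup_T|P|$ throughout some block. Thus $\sup_T|P|\le2\|P\|_T$.

For a cusp cell, $T^+=T$. For a square cell, $T^+$ lies within intrinsic distance $Cr$ of $T$ by Lemma 1(i). Equivalence of norms on polynomials then gives, in both cases,
$$
\sup_{T^+}|P|\le C\|P\|_T,\qquad\sup_{T^+}|\Pi_Tf|\le C\sup_T|f| . \tag{A.7}
$$

*Step 3: approximation.* Let $P_0$ be the Taylor polynomial of $m$ of degree $s-1$ at a point of $T$. Integrating the derivatives of $m-P_0$ successively along paths of length at most $Cr$ gives $\sup_{T^+}|m-P_0|\le Cr^s$. On a square cell, $P_0$ is a fitting polynomial.

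On a cusp cell, consider
$$
P_0\big(\rho^p,\ g(\rho^p)+\tau b(\rho^p)\big).
$$
This is a polynomial of degree less than $s$ in $\tau$, and its $\rho$-derivatives up to order $ps$ are uniformly bounded. The $\rho$-interval has length at most $r^{1/p}$. Taylor expansion in $\rho$ to degree $ps-1$ therefore gives a fitting polynomial within $Cr^s$ of $P_0$. By (A.7), on every cell,
$$
\sup_{T^+}|\Pi_Tm-m|\le Cr^s .
$$

Let $\overline\xi=n^{-1}\sum_t\xi_t$. Approximation by a constant gives, in the same way,
$$
\sup_{T^+}|\Pi_T\overline\xi-\overline\xi|\le Cr\|\overline\xi\|_{1,\infty}.
$$
Minkowski's inequality gives $\mathbb E|n^{-1}\sum_t\xi_{tk}|\le n^{-1/2}\sum_j|a_{jk}|$. Hence $\mathbb E\|\overline\xi\|_{1,\infty}\le Cn^{-1/2}$ by (A3).

*Step 4: measurement errors.* Let $\overline\varepsilon_x=n^{-1}\sum_t\varepsilon_{t,x}$. Take an orthonormal basis $\{P_i\}$ of the fitting polynomials on $T$, and put $Z_{T,i}=\langle\sigma\overline\varepsilon,P_i\rangle_T$. These variables are sub-Gaussian with variance proxy at most $C/(n\min_{S\subset T}N_S)$. By (A.7),
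$$
\sup_{T^+}|\Pi_T(\sigma\overline\varepsilon)|\le C\max_i|Z_{T,i}| .
$$
Over the cusp cells, (A.6) gives
$$
\mathbb E\max_{T,i}|Z_{T,i}|\le\Big(\sum_{T,i}\mathbb EZ_{T,i}^2\Big)^{1/2}\le\frac{Ch}{\sqrt{nA(r)}} .
$$
Over the $O(r^{-2})$ square cells, the sub-Gaussian maximal inequality gives the bound $Cn^{-1/2}hr^{-1}\sqrt{\log(1/r)}$.

Where the fit on $T$ is used, $\widehat m_r=\Pi_T(m+\overline\xi+\sigma\overline\varepsilon)$. Since $\overline m=m+\overline\xi$, Steps 3 and 4 prove Theorem 2. ∎

*Proof of Corollary 1.* Put $\ell=n^{-1/(2s)}$. If $\Theta<1$, then for some $\epsilon>0$ the ratio $\lambda(\epsilon\ell)/h$ stays below a constant less than one along a subsequence. Theorem 1 with $r=\epsilon\ell$ excludes oracle efficiency.

If $\Theta>C_0$, choose $\epsilon=\epsilon_M\to0$ so slowly that $\lambda(\epsilon^2\ell)\ge C_0h$ eventually, and take $r=\epsilon\ell$. Then $W(r/2)\ge C_0h$ and $\sqrt n\,r^s\to0$. Lemma 1(iii) gives
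$$
A(r)\ge c\epsilon^{-2}A(\epsilon^2\ell)\ge c\epsilon^{-2}h^2 .
$$
Since $\kappa_*>1$, we also have $r^{-1}\sqrt{\log(1/r)}=o\{A(r)^{-1/2}\}$. Theorem 2 now shows that $\widehat m_r$ is oracle efficient. ∎

### A.6 Proof of Theorem 3

For a cusp $H$, write
$$
\chi_1(\nu)=\gamma-\frac{\gamma-1}\nu,\qquad\chi_2(\nu)=\frac2{\kappa-\gamma+2}\left(\kappa-\frac{\gamma-1}\nu\right).
$$
By Lemma 1(iii), it suffices to prove that
$$
\limsup_{r\to0}\frac{\log W_H(r)}{\log r}=\max\{\chi_1(\mu),\chi_2(\mu_+)\}. \tag{A.8}
$$

For $k\in\mathbb Z^2\setminus\{0\}$, put $q=|k|$ and $\beta=-k_u/k_v$. These are the length and slope of the integer vector obtained by rotating $k$ through a right angle.

If $|\beta|>1$ or $k_v=0$, the width in Lemma 3(i) is at least $cr$, because $|g'|\le1/2$. Such $k$ do not affect (A.8), since $\chi_1(\mu)>1$. If $|\beta|\le1$, that width is of the same order as
$$
R=q\{r|\beta-g'(u)|+\Delta\}.
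$$

*Lower bound on $R$.* Choose $\nu>\mu$ and $\nu_+>\mu_+$ with $\nu_+\le\nu$, taking either to be $\infty$ when the corresponding exponent is infinite. The definitions of $\mu$ and $\mu_+$ imply, for every $y>0$,
$$
|\beta|\le y\ \Longrightarrow\ q\ge cy^{-1/\nu},\qquad0<\beta\le y\ \Longrightarrow\ q\ge cy^{-1/\nu_+}, \tag{A.9}
$$
where $c$ may depend on $\nu$ and $\nu_+$. We distinguish two cases.

First suppose that the cusp is straight, or that it is bent and $|\beta-g'(u)|>g'(u)/2$. In the straight case, $r|g'(u)|\le C\Delta$ and $\Delta\ge r^\gamma$. In the bent case, $|\beta|+g'(u)\le5|\beta-g'(u)|$ and $g'(u)\ge cr^{\gamma-1}$. Either way, $R\ge cqry$ with $y=|\beta|+r^{\gamma-1}$. By (A.9),
$$
R\ge cry^{1-1/\nu}\ge cr^{\chi_1(\nu)}.
$$

Now suppose that the cusp is bent and $|\beta-g'(u)|\le g'(u)/2$. Then $0<\beta\le Cu^{\gamma-1}$, so (A.9) gives
$$
R\ge q\Delta\ge c\max\big\{u^{\kappa-(\gamma-1)/\nu_+},\ r^2u^{\chi_1(\nu_+)-2}\big\}.
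$$
Let $u_*=r^{2/(\kappa-\gamma+2)}\ge r$. For $u\ge u_*$, the first entry is at least $r^{\chi_2(\nu_+)}$. On $[r,u_*]$, the second entry is monotone in $u$, with endpoint values $r^{\chi_1(\nu_+)}$ and $r^{\chi_2(\nu_+)}$.

Since $\chi_1(\nu_+)\le\chi_1(\nu)$, the two cases give
$$
W_H(r)\ge cr^{\max\{\chi_1(\nu),\,\chi_2(\nu_+)\}} .
$$
Letting $\nu\downarrow\mu$ and $\nu_+\downarrow\mu_+$ proves "$\le$" in (A.8).

*Slices attaining the bound.* Let $0<\nu<\mu$. Infinitely many $k$ have $|\beta|\le q^{-\nu}$. For these, take $u=r=q^{-\nu/(\gamma-1)}$, which tends to zero. Then
$$
R\le Cqr^\gamma=Cr^{\chi_1(\nu)}.
$$
For a straight cusp this suffices, because $\chi_2(\mu_+)=\chi_1(\mu_+)\le\chi_1(\mu)$.

For a bent cusp, let $0<\nu<\mu_+$. Infinitely many $k$ have $0<\beta\le q^{-\nu}$. By (A.1), for large $q$ the equation $g'(u)=\beta$ has a solution $u\asymp\beta^{1/(\gamma-1)}$. Hence $q\le Cu^{-(\gamma-1)/\nu}$. Take $r=u^{(\kappa-\gamma+2)/2}\le u$, so that $\Delta=u^\kappa$. Then
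$$
R=qu^\kappa\le Cr^{\chi_2(\nu)}.
$$
Letting $\nu$ increase to $\mu$ in the first construction and to $\mu_+$ in the second proves "$\ge$" in (A.8). ∎

### A.7 Proofs of Theorem 4 and Corollary 2

(i) Since $h=r^{\chi'}$ with $\chi'>\chi$, Theorem 3 gives $h/\lambda(r/2)=O(r^\epsilon)$ for some $\epsilon>0$. Theorem 2 therefore applies, and its exceptional probability tends to zero. So does the expression in braces, because $\lambda(r/2)\le\min\{r,A(r)^{1/2}\}$. Finally, $r^s=h^{s/\chi'}=o(N^{-\theta/2})$.

(ii) Choose $s/\theta<\chi''<\chi'<\chi$. By Theorem 3, there are $r_i\to0$ with $\lambda(r_i)<r_i^{\chi'}$. Put $M_i=\lceil r_i^{-\chi''}\rceil$ and $n_i=n(M_i)$. Then
$$
M_i\lambda(r_i)\to0,\qquad\sqrt{n_i}\,r_i^s\ge cr_i^{s-\theta\chi''}\to\infty .
$$
By (A.5), after passing to a subsequence we can choose points $x_i$ with two properties. At resolution $M_i$, the set $B_i=B(x_i,r_i)$ contains a pixel with probability at most $2^{-i}$. Moreover, the function $f_i=f_{x_i,r_i}$ of Section A.4 satisfies $\sqrt{n_i}\,f_i(x_i)\ge8^i$.

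Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, independently of everything else. Set
$$
m_U=\sum_{i\ge1}2^{-i}U_if_i\in\mathcal W .
$$
At resolution $M_i$, condition on all random variables except $U_i$. If $B_i$ contains no pixel, then $\widehat m(x_i)$ is fixed. Each of $m_U(x_i)$ and $\overline m(x_i)$ is uniform on an interval of length at least $2\cdot4^in_i^{-1/2}$. Each is therefore within $2^in_i^{-1/2}$ of $\widehat m(x_i)$ with conditional probability at most $2^{-i}$. It follows that
$$
\mathbb E_U\sum_i\mathbb P_{m_U}\Big[\sqrt{n_i}\min\{\|\widehat m-\overline m\|_\infty,\|\widehat m-m_U\|_\infty\}\le2^i\Big]\le3\sum_i2^{-i}<\infty .
$$
The sum is thus finite for some value of $U$, and its terms tend to zero. The corresponding $m_U$ is the required mean function. ∎

*Proof of Corollary 2.* Part (i) follows from Theorem 4(i) and Slutsky's lemma, since the law of $\overline m-m$ does not depend on $m$. For part (ii), apply Theorem 4(ii) to the midline $\widehat m$ of the corridor. Coverage forces $\|\widehat m-m\|_\infty$ to be at most the maximal width, which is $O_p(n^{-1/2})$. This event has probability tending to zero along the subsequence. ∎
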